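# INFERENCE FOR SEMIPARAMETRIC ASSOCIATION MODELS WITH MANY OUTCOME VALUES

Claude

*Autonomous unpublished manuscript*

Inference for the odds ratio parameter $\theta$ of a semiparametric association model uses a logistic likelihood with $K$ nuisance parameters, where $K+1$ is the number of distinct outcome values among the $n$ observations. We ask how large $K$ may be. Suppose that the log-odds ratio function is affine in a parameter of fixed dimension, with bounded gradient, and that the information is of order $n$. Then Wald and likelihood ratio inference is valid for $K=o(n^{1/4})$, for arbitrary marginal distributions and under conditional or unconditional sampling. For this class of models the rate is sharp, even with equal subsample sizes. The proof rests on an exact identity linking fitted values to the conditional distribution given both margins. We also treat unconditional sampling from a fixed nondegenerate log-bilinear model with a $d$-dimensional outcome of arbitrary range. Here finite moments of input and outcome of some order above $4d+8$ suffice, whereas no order below $d$ does.

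**1. Introduction and outline.** The dependence of an outcome $Y$ on an input $X$ can be described by a parametric model $\psi_\theta(x,y)$ for the log-odds ratio function, leaving both marginal distributions free. Extending Prentice and Pyke [18], Osius [16] showed that a single analysis applies whether $X$ is sampled given $Y$ or $Y$ given $X$. If $y_0,\dots,y_K$ are the outcome values in the sample, one fits the logistic model

$$P(y_k\mid x)\propto\exp[\gamma_k+\psi_\theta(x,y_k)],\qquad k=0,\dots,K,\tag{1.1}$$

and uses the resulting estimate $\hat\theta$ with its usual covariance matrix. The range of $Y$ is arbitrary in this theory, but the sampled values $y_0,\dots,y_K$ stay fixed as $n$ grows, as they do in [7]. An investigator who can choose among infinitely many values must decide how many to use, and an unconditional sample of a continuous outcome has $K=n-1$. How many outcome values can the analysis bear?

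Each value costs one nuisance parameter. By a familiar rule, $K$ such parameters cause a bias of order $K/n$, so that $K=o(n^{1/2})$ should be harmless; compare [5, 17, 19] and, for sparse tables, [9]. Results of this kind rest on regularity conditions for the nuisance parameters, which arbitrary marginal distributions need not satisfy. We show that the rule fails for association models, where the bias can be of order $K^2/n$.

More precisely, let $\psi_\theta$ be affine in $\theta$ with bounded gradient, let the dimension of $\theta$ be fixed and let the information be of order $n$. Then the analysis is valid whenever $K=o(n^{1/4})$, with no condition on subsample sizes, cell probabilities or the size of the odds ratios (Theorem 2). For $K\sim cn^{1/4}$ it can fail, although each outcome value is observed of the order of $n^{3/4}$ times (Theorem 3).

The main tool is a finite-sample inequality (Theorem 1). The fitted probabilities in (1.1) differ from the exact conditional probabilities given both margins by at most $8K(K+1)$, *summed over all $n(K+1)$ entries*. For $K=1$, approximations to this difference were given by Hájek [10] and Levin [13]. Anari et al. [1] showed that the logarithms of the two corresponding normalizing constants differ by $O(K\log n)$; see also [4]. Inference requires a comparison of their derivatives, which the inequality supplies.

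Finally we let $Y$ have arbitrary range in $\mathbb R^d$ and consider unconditional sampling from a fixed log-bilinear model. The limit theorems known to us for the estimate [14], or for the fitted distribution (an entropic optimal transport plan) [8, 11], assume boundedness or, on countable spaces, weighted summability. For the optimal value, sub-Gaussian tails are treated in [15]. We show that, apart from nondegeneracy, finitely many moments of $X$ and $Y$ suffice, and that the critical order lies between $d$ and $4d+8$ (Theorem 5). In particular the third moments used in [16] for fixed $K$ are not enough when $d\ge4$.

Section 2 describes the profile likelihood and Section 3 gives the inequality. Section 4 establishes the rate $n^{1/4}$, and Section 5 treats outcomes with arbitrary range. Proofs are collected in the Appendix.

**2. The profile likelihood.** We consider distributions

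$$P(dx,dy)=\exp[\psi_\theta(x,y)]\,\xi_X(dx)\,\xi_Y(dy),\qquad \psi_\theta=\psi^0+\theta^Tt,\quad\theta\in\mathbb R^S,\tag{2.1}$$

with known functions $\psi^0$, $t$ and unknown $\sigma$-finite measures $\xi_X,\xi_Y$. Functions of the form $\alpha(x)+\beta(y)$ are called *additive*. Adding one to $\psi_\theta$ does not change the model, so reference values are not needed. The log-bilinear model has $\psi^0=0$, and the components of $t$ are products of given scores for $x$ and $y$.

The sample consists of $n$ independent pairs, drawn unconditionally or conditionally on values of $X$ or of $Y$, and listed in random order. Let $y_0,\dots,y_K$ be the distinct outcome values and $n_0,\dots,n_K$ their frequencies. Together with $x_1,\dots,x_n$ these form the *margins*. We write the $i$th pair as $(x_i,y_{a_i})$ and call $a_i$ the *label* of individual $i$. Functions of $(x,y)$ are identified with arrays, as in $t_{ik}=t(x_i,y_k)$, and $\langle p,f\rangle=\sum_{i,k}p_{ik}f_{ik}$.

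Maximizing the likelihood of (1.1) over $\gamma$ for fixed $\theta$ gives the *fitted table* $p=p(\theta)$, determined by

$$p_{ik}=\frac{\exp[\gamma_k+\psi_\theta(x_i,y_k)]}{\sum_l\exp[\gamma_l+\psi_\theta(x_i,y_l)]},\qquad\sum_ip_{ik}=n_k.\tag{2.2}$$

The profile log-likelihood is

$$\ell(\theta)=\sum_i\psi_\theta(x_i,y_{a_i})-\Lambda(\theta),\qquad\Lambda(\theta)=\max_p\,\langle p,\psi_\theta-\log p\rangle,\tag{2.3}$$

where the maximum runs over nonnegative arrays with row sums $1$ and column sums $n_k$, and is attained at (2.2). Merging or splitting rows or columns that carry the same value changes $\Lambda$ by a constant. Thus $\ell$ is concave and, up to a constant, symmetric in $X$ and $Y$.

The *residual* of a function, with respect to a measure, is what remains after orthogonal projection onto the additive functions. If $\psi$ is perturbed in a direction $f$, the derivative of $\log p$ differs from $f$ by an additive array. It is also orthogonal in $L^2(p)$ to all additive arrays, since the margins are fixed. Hence it is the residual of $f$. Writing $s$ for the residual of $t$ in $L^2(p)$, we obtain the score and the information

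$$U(\theta)=\sum_it_{ia_i}-\langle p,t\rangle,\qquad J(\theta)=-D_\theta U(\theta)=\langle p,ss^T\rangle.\tag{2.4}$$

The covariance estimate of [16] is $J(\hat\theta)^{-1}$. Since derivatives of $s$ are additive,

$$\frac{d}{d\varepsilon}\,v^TJ(\theta+\varepsilon u)v\Big|_{\varepsilon=0}=\langle p,(u^Ts)(v^Ts)^2\rangle.\tag{2.5}$$

So the logarithm of $v^TJv$ changes at rate at most $\max|u^Ts|$. This maximum is controlled as follows.

LEMMA 1. *Let a finite measure $P$ have a density bounded away from $0$ and $\infty$ with respect to a product measure. Suppose $\frac12P'\le P\le2P'$, where $P'$ is a sum of $m$ product measures. Then the projection of a bounded $f$ onto the additive functions in $L^2(P)$ can be written as $\alpha+\beta$ with $|\alpha|,|\beta|\le16m\|f\|_\infty$. In particular the residual is bounded by $33m\|f\|_\infty$.*

For the fitted table one can always take $m=K+1$.

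Let $\theta^\circ$ be the true parameter, $J=J(\theta^\circ)$, and $\mathbb I$ the identity matrix. We call the analysis *valid* if a unique maximizer $\hat\theta$ of $\ell$ exists with probability tending to one and

$$J^{1/2}(\hat\theta-\theta^\circ)\xrightarrow{\mathcal L}N(0,\mathbb I),\qquad J^{-1/2}J(\hat\theta)J^{-1/2}\xrightarrow{P}\mathbb I,\qquad2[\ell(\hat\theta)-\ell(\theta^\circ)]\xrightarrow{\mathcal L}\chi^2_S.$$

**3. Fitted values and conditional expectations.** An *allocation* is a vector $a$ of $n$ labels in which $k$ occurs $n_k$ times. Under each of the three sampling schemes, the conditional distribution of the observed allocation given the margins is

$$\Pi_\theta(a)\propto\prod_i\exp\psi_\theta(x_i,y_{a_i})\propto\prod_ip_{ia_i}.\tag{3.1}$$

Let $\pi_{ik}=\Pi_\theta\{a_i=k\}$. The conditional expectation of $U(\theta)$ is then $\langle\pi-p,t\rangle$.

For an allocation $a$ define the $(K+1)\times(K+1)$ matrices

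$$Q_{kl}(a)=\sum_{i:\,a_i=k}p_{il},\qquad L(a)=\operatorname{diag}(n_0,\dots,n_K)-Q(a).$$

Both the rows and the columns of $L(a)$ sum to zero. Hence all its cofactors have a common value $\tau(a)$, which is positive by the matrix-tree theorem.

THEOREM 1 (Comparison). *For any margins and any $\theta$:*

(a) *$E[\tau(a)1\{a_i=k\}]=p_{ik}\,E[\tau(a)]$ under $\Pi_\theta$, for all $i,k$.*

(b) *For any real array $f$,*
$$|\langle\pi-p,f\rangle|\le4K(K+1)\max_{i,k,l}|f_{ik}-f_{il}|.$$
*In particular $\sum_{i,k}|\pi_{ik}-p_{ik}|\le8K(K+1)$.*

By (a), the fitted table is exactly a conditional expectation once allocations are weighted by $\tau$. For a $2\times2$ table this reduces to the unbiasedness of the Mantel–Haenszel estimating function. The order $K^2$ in (b) cannot be lowered.

EXAMPLE (A chain). Take labels $0,\dots,m,c_1,\dots,c_m$, so that $K=2m$. For each $j=1,\dots,m$ there is a pair of individuals. The first can take label $c_j$ or $0$ and the second $m$ or $c_j$, each with weights $e^\psi$ in the ratio $2:1$. For each $j$ there is also a group of $2N$ individuals who can take $j$ or $j-1$ with equal weights. Fix the margins of the allocation in which all pairs take their second options and all groups split evenly.

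Since $c_j$ occurs once, the two members of a pair choose alike. If $W$ pairs take their first options, the margins force exactly $N-W$ members of *every* group to take the upper label. As $N\to\infty$, the conditional mean of $W$ tends to $4m/5$ and its fitted value to $2m/3$. This is the familiar discrepancy for matched pairs [2], but it is now counted $m$ times. If $f$ indicates a group member with the upper label, then $\langle p-\pi,f\rangle\to2m^2/15=K^2/30$. By continuity the zero weights can be replaced by small positive ones.

**4. A growing number of outcome values.** In this section $S$ is fixed. The spaces, the functions $\psi^0$ and $t$, the true parameter, the marginal distributions and the sampling scheme may all depend on $n$, and $K$ may be random.

CONDITION (K). $J$ is nonsingular with probability tending to one, and $K^2M_n\xrightarrow{P}0$, where $M_n=\max_{i,k,l}\|J^{-1/2}(t_{ik}-t_{il})\|$.

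THEOREM 2 (Validity). *Under Condition (K) the analysis is valid.*

COROLLARY. *Let $t$ be bounded uniformly in $n$, and suppose that for some $c>0$ the smallest eigenvalue of $J$ exceeds $cn$ with probability tending to one. If $K=o_P(n^{1/4})$, the analysis is valid.*

Some $n_k$ may equal one, and the $\gamma_k$ need not be consistently estimable. By symmetry, the number of distinct values of $X$ may be used in place of $K+1$.

THEOREM 3 (Sharpness). *There are constants $b,\sigma>0$ with the following property. For every $c>0$ there is a sequence of models (2.1) with $S=1$, $0\le t\le1$ and $\theta^\circ=\log2$, sampled conditionally on $K+1$ values of $Y$ with equal subsample sizes, such that $n\to\infty$,*

$$K/n^{1/4}\to c,\qquad J/n\xrightarrow{P}\sigma^2,\qquad J(\hat\theta)^{1/2}(\hat\theta-\theta^\circ)\xrightarrow{\mathcal L}N(-bc^2,1).$$

The limiting coverage of the Wald interval is thus below its nominal level for every $c>0$, and tends to zero as $c\to\infty$. The construction is a random version of the chain. It uses an offset $\psi^0$ with odds ratios that grow with $n$.

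**5. Outcomes with arbitrary range.** Counting outcome values is useless for continuous $Y$. The role of $K+1$ can then be taken by the number of classes in a latent class representation. The next result is uniform over all distributions satisfying its assumptions, and again involves the square of this number.

THEOREM 4 (Latent classes). *Let sampling be unconditional and $S=1$. Suppose $X$ and $Y$ are conditionally independent given a variable $Z$ with $m\le n$ values. Let all odds ratios between $X$ and $Z$, and between $Y$ and $Z$, be at most $e^\Delta$, where $\Delta\ge1$. Suppose $t(X,Y)=E[f(X,Z)\mid X,Y]$ with $|f|\le1$, and let $s_P$ be the residual of $t$ in $L^2(P)$. Then*

$$U(\theta^\circ)=\sum_{i=1}^ns_P(X_i,Y_i)+O_P\big(m^2\Delta\sqrt{\log n}\big).$$

*Log-bilinear association*: Replacing $X$ and $Y$ by their scores, we take them to be random vectors with $\psi_\theta(x,y)=x^T\theta y$ and an unrestricted matrix $\theta$. On balls of radius $R$, this model is very close to one with $O(R^d\log^dn)$ latent classes, where $d$ is the dimension of $Y$.

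THEOREM 5 (Moments). *Consider unconditional sampling from a fixed distribution in the log-bilinear model, with $Y\in\mathbb R^d$ and with neither $X$ nor $Y$ concentrated on a hyperplane.*

(a) *If $E\|X\|^q+E\|Y\|^q<\infty$ for some $q>4d+8$, the analysis is valid, and $J/n$ converges in probability to a positive definite matrix $I$. In particular $\sqrt n(\hat\theta-\theta^\circ)\xrightarrow{\mathcal L}N(0,I^{-1})$.*

(b) *For every $d\ge1$ and $0<q<d$ there is such a distribution, with $X\in\mathbb R^d$ and $E\|X\|^q+E\|Y\|^q<\infty$, for which the following holds. Along a subsequence of sample sizes, the probability that $\ell$ has a maximizer within distance $n^{-1/2}\log n$ of $\theta^\circ$ tends to zero.*

In (a) the components of $X$ and $Y$ may be discrete, continuous or singular. By symmetry $d$ may be taken as the smaller of the two dimensions.

**6. Discussion.** Under Condition (K) the invariance found in [16] survives a growing number of outcome values. The proof of Theorem 2 uses only the conditional distribution (3.1), which all three sampling schemes share. What limits $K$ is the bias from fitting the nuisance parameters. Each of them can contribute a bounded discrepancy, and the margins can carry that discrepancy through all the other outcome values.

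Several questions remain open. The rate $n^{1/4}$ is a worst case over the class in the Corollary, and particular models may allow more values. Theorem 5 determines the order of growth of the required number of moments, but not its exact value. Models that are nonlinear in $\theta$, which are included in [16] for fixed $K$, are not treated here.

## APPENDIX: PROOFS

**A.1. Preliminaries.**

PROOF OF LEMMA 1. Let $\|f\|_\infty=1$. The density bounds make the additive functions a closed subspace, so the projection has the form $u(x)-v(y)$. For real $c$, let $A_c$ be the set where exactly one of $u,v$ exceeds $c$. Orthogonality of the residual to $1\{u>c\}-1\{v>c\}$ gives $\int_{A_c}|u-v|\,dP\le P(A_c)$, and hence

$$\int_{A_c}|u-v|\,dP'\le4P'(A_c).\tag{A.1}$$

Choose medians of $u$ and $v$ under each of the $m$ normalized components of $P'$. Suppose $c$ has distance at least $r>8$ from all $2m$ medians, and consider one component $P_0$, under which $u$ and $v$ are independent. If both its medians lie below $c$, then

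$$\int_{A_c}|u-v|\,dP_0\ge\tfrac r2\,[P_0\{v>c\}+P_0\{u>c\}]\ge\tfrac r2P_0(A_c).$$

The case of two medians above $c$ is symmetric. If they lie on opposite sides, the integral is at least $2r/4$, so the same bound holds. Summing over components and using (A.1) gives $P'(A_c)=0$.

But $P$ is equivalent to a product measure. So $P(A_c)>0$ for every $c$ interior to the smallest interval containing the essential ranges of $u$ and $v$. This interval therefore has length at most $2m\cdot16$, and we subtract its midpoint from $u$ and $v$. □

LEMMA A.1. *Put $\theta_h=\theta^\circ+J^{-1/2}h$ and $Z_n=J^{-1/2}U(\theta^\circ)$.*

(a) *Suppose $Z_n=O_P(1)$ and*
$$J^{-1/2}J(\theta_h)J^{-1/2}\xrightarrow{P}\mathbb I\quad\text{uniformly for bounded }h.\tag{A.2}$$
*Then $\hat\theta$ exists uniquely with probability tending to one, $J^{1/2}(\hat\theta-\theta^\circ)=Z_n+o_P(1)$ and $2[\ell(\hat\theta)-\ell(\theta^\circ)]=\|Z_n\|^2+o_P(1)$. So the analysis is valid if $Z_n\xrightarrow{\mathcal L}N(0,\mathbb I)$.*

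(b) *Suppose that $U(\theta^\circ+h/\sqrt n)=U(\theta^\circ)-\sqrt n\,Ih+o_P(\sqrt n)$ for each $h$, with $I$ positive definite. Suppose also that $\max\|s_{ik}\|=o_P(\sqrt n)$ at $\theta^\circ+h/\sqrt n$, uniformly for bounded $h$. Then $J/n\xrightarrow{P}I$ and (A.2) holds.*

PROOF. (a) Taylor's formula gives $\ell(\theta_h)-\ell(\theta^\circ)=h^TZ_n-\|h\|^2/2+o_P(1)$ uniformly for bounded $h$. By concavity the maximum is attained at $h=Z_n+o_P(1)$, and it is unique by (A.2).

(b) By (2.5), $v^TJ(\theta^\circ+h/\sqrt n)v=(1+o_P(1))\,v^TJv$ uniformly in $v$ and bounded $h$. Integrating $J(\theta)$ along the segment and comparing with the expansion of $U$ yields $h^TJh/n\xrightarrow{P}h^TIh$ for every $h$. Both claims follow. □

**A.2. Proof of Theorem 1.** We construct random moves between allocations whose mean displacement is exactly the difference between the fitted and the observed table. The rates come from the cycle representation of Markov chains [12]. Part (b) combines the Metropolis acceptance rule with a trace argument of the kind behind Foster's theorem on resistances [6].

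We use the matrix-forest theorem [3]. If the rows and columns in a nonempty set $C$ of labels are deleted from $L(a)$, the remaining determinant $D_C(a)$ is the total weight of the spanning forests directed toward the roots $C$. Here an edge $k\to l$ has weight $Q_{kl}(a)$ and weights multiply. The empty determinant is $1$, and $D_{\{k\}}=\tau$.

A *move* from $a$ selects $r\ge2$ individuals with distinct labels, in a cyclic order, and gives each the label of its successor. Thus $r\le K+1$. Let $a'$ be the result, $C$ the set of labels involved, and

$$w(a,a')=\frac{D_C(a)}{\tau(a)}\prod_{i:\,a_i'\ne a_i}p_{ia_i'}.$$

Put $w(a,a')=0$ if no move leads from $a$ to $a'$. The reverse of a move is a move. Rows of $L$ outside $C$ do not change, so $D_C(a')=D_C(a)$. By (3.1), with $\Pi=\Pi_\theta$,

$$\Pi(a)\tau(a)w(a,a')=\Pi(a')\tau(a')w(a',a).\tag{A.3}$$

Fix $i$ and $l\ne a_i$. A move giving $i$ the label $l$ consists of a simple path of labels from $l$ to $a_i$, together with one individual to move along each edge. Summing over these individuals produces the weight of the path. Every spanning tree directed toward $a_i$ splits uniquely into its path from $l$ and a forest rooted on that path. Therefore

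$$\sum_{a':\,a_i'=l}w(a,a')=p_{il}.\tag{A.4}$$

For $F(a)=\sum_if_{ia_i}$ this implies

$$\sum_{a'}w(a,a')[F(a')-F(a)]=\langle p,f\rangle-F(a).\tag{A.5}$$

Multiply (A.5) by $\Pi(a)\tau(a)$ and sum over $a$. The left side vanishes by (A.3), which proves (a).

By (A.3), $\Pi(a)w(a,a')\min\{1,\tau(a)/\tau(a')\}$ is also symmetric in $a,a'$. Averaging (A.5) over $\Pi$ thus gives

$$\langle p-\pi,f\rangle=\sum_{a,a'}\Pi(a)w(a,a')\Big(1-\frac{\tau(a)}{\tau(a')}\Big)_+[F(a')-F(a)].$$

A move changes $F$ by at most $(K+1)\max|f_{ik}-f_{il}|$. It remains to show that, for every $a$,

$$\sum_{a'}w(a,a')\Big(1-\frac{\tau(a)}{\tau(a')}\Big)_+\le4K.\tag{A.6}$$

Let $L_0$ be $L(a)$ without row and column $0$, and let $H=(L_0+L_0^T)/2$. For $h\in\mathbb R^K$ and $h_0=0$,

$$h^THh=\tfrac12\sum_{i,l}p_{il}(h_l-h_{a_i})^2,\tag{A.7}$$

so $H$ is positive definite. If the symmetric part of a matrix $M$ is at least $H$, then

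$$0\le v^TM^{-1}v\le v^TH^{-1}v.\tag{A.8}$$

Indeed, $u=M^{-1}v$ satisfies $u^THu\le v^Tu$ and $(v^Tu)^2\le(v^TH^{-1}v)(u^THu)$.

Let $e_1,\dots,e_K$ be the unit vectors and $e_0=0$, and put $\varrho(k,l)=(e_k-e_l)^TH^{-1}(e_k-e_l)$. Consider a move from $a$ to $a'$. For each moved individual $i$ and each $l$, add $p_{il}$ to the weights $Q(a)$ of both edges $a_i'\to l$ and $l\to a_i'$. The resulting weights dominate $Q(a')$, so their spanning tree sum is at least $\tau(a')$. Each addition changes $L_0$ by $p_{il}(e_{a_i'}-e_l)(e_{a_i'}-e_l)^T$. By (A.8), it multiplies the current determinant by at most $1+p_{il}\varrho(a_i',l)$. Hence

$$\Big(1-\frac{\tau(a)}{\tau(a')}\Big)_+\le\Big(\log\frac{\tau(a')}{\tau(a)}\Big)_+\le\sum_{i:\,a_i'\ne a_i}\sum_lp_{il}\,\varrho(a_i',l).$$

By (A.4), the left side of (A.6) is at most $\sum_{i,k,l}p_{ik}p_{il}\varrho(k,l)=\operatorname{tr}(H^{-1}G)$, where $G$ is the symmetric matrix with

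$$h^TGh=\sum_{i,k,l}p_{ik}p_{il}(h_k-h_l)^2.$$

The $i$th summand is twice the variance of $h$ under $p_{i\cdot}$, and so is at most $2\sum_lp_{il}(h_l-h_{a_i})^2$. Thus $G\le4H$ by (A.7), and $\operatorname{tr}(H^{-1}G)\le4K$. This proves (A.6). The last claim in (b) follows with $f=\operatorname{sign}(\pi-p)$. □

**A.3. Proof of the results in Section 4.**

PROOF OF THEOREM 2. We use the notation of Lemma A.1. Apply Lemma 1 to $f_{ik}=h^TJ^{-1/2}(t_{ik}-t_{i0})$. At every $\theta$ it gives $|h^TJ^{-1/2}s|\le33(K+1)M_n\|h\|$, so (A.2) follows from (2.5).

The matrix $J$ depends only on the margins, and (3.1) is an exponential family in $\theta$. Hence

$$\log E[\exp(h^TZ_n)\mid\text{margins}]=\int_0^1\big\langle\pi(\theta_{uh})-p(\theta^\circ),\,h^TJ^{-1/2}t\big\rangle\,du.$$

By Theorem 1, replacing $\pi(\theta_{uh})$ with $p(\theta_{uh})$ changes the right side by at most $4K(K+1)M_n\|h\|=o_P(1)$. After this replacement, (2.4) and (A.2) show that it equals $\|h\|^2/2+o_P(1)$, uniformly for bounded $h$.

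Every subsequence therefore has a further subsequence along which the conditional moment generating functions converge almost surely to that of $N(0,\mathbb I)$. Hence $Z_n\xrightarrow{\mathcal L}N(0,\mathbb I)$, and Lemma A.1(a) applies. □

Both counterexamples use sparse $2\times2$ tables. For a table with diagonal counts $A,A'$ and off-diagonal counts $B,B'$, let $\delta(\omega)$ be the unique solution of

$$(A-\delta)(A'-\delta)=\omega(B+\delta)(B'+\delta),\qquad-\min(B,B')\le\delta\le\min(A,A').$$

It is the observed minus the fitted diagonal count at odds ratio $\omega$. It is continuous and nonincreasing in $\omega$, and $|\delta|$ is at most the total count.

LEMMA A.2. *There is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Consider $m\to\infty$ exchangeable tables. Suppose the counts of any two converge, in distribution and with all moments, to independent Poisson variables with means $2\varepsilon$ on the diagonal and $\varepsilon$ off it. If $\omega_m\xrightarrow{P}4$, then $m^{-1}\sum_j\delta_j(\omega_m)\xrightarrow{P}g(\varepsilon)>0$.*

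PROOF. For fixed $\omega$, Chebyshev's inequality gives convergence to the Poisson expectation $E\delta(\omega)$. Monotonicity and continuity extend this to $\omega_m$, with $g(\varepsilon)=E\delta(4)$. Among tables with total at most two, only $A=A'=1$ and $B=B'=1$ have $\delta(4)\ne0$, with values $1/3$ and $-2/3$. Therefore $g(\varepsilon)=\frac43\varepsilon^2-\frac23\varepsilon^2+O(\varepsilon^3)$. □

PROOF OF THEOREM 3. Take $K+1=5m$ outcome values, each sampled $N$ times. Choose $N$ so that $m^2/\sqrt n\to c^2/25$, which makes $N$ of order $m^3$. The values of $X$ are $0,\dots,m$, two values $z,z'$, and $c_j,o_j,o_j'$ for $j=1,\dots,m$. The following cells, for $j=1,\dots,m$, are *admissible*.

| outcome | $x$ with $t=1$ | $x$ with $t=0$ |
|---|---|---|
| $u_j$ | $j$ | $j-1$ |
| $v_j$ | $c_j$ | $0,\ o_j$ |
| $v_j'$ | $m$ | $c_j,\ o_j'$ |
| $w_j$ | $z$ | $z'$ |
| $w_j'$ | $z'$ | $z$ |

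Put $\psi^0=0$ on admissible cells, and $t=0$, $\psi^0=-M$ elsewhere. Let $\xi_X$ have mass $N/\varepsilon_0$ at each $o_j$ and $o_j'$, and mass $1$ at the other points. We first work in the limit $M=\infty$, where (2.3) is restricted to admissible cells. Fix $h$ and let $\theta=\theta^\circ+h/\sqrt n$.

*The outcomes $w_j,w_j'$.* After merging, these form a separate $2\times2$ table. Its two counts $G,G'$ with $t=1$ are independent binomial $B(mN,2/3)$. The fitted counts $G-\delta$ and $G'-\delta$ satisfy

$$\operatorname{logit}\frac{G-\delta}{mN}+\operatorname{logit}\frac{G'-\delta}{mN}=2\theta.$$

By the delta method their contribution to $U(\theta)$ is

$$2\delta=\sqrt n\,[\sigma\zeta_n-\sigma^2h+o_P(1)],$$

where $\sigma^2=4/45$ and $\zeta_n=(G+G'-\frac43mN)/(\sigma\sqrt n)\xrightarrow{\mathcal L}N(0,1)$.

*The remaining outcomes.* Let $H_j$ be the count in cell $(j,u_j)$, which is $B(N,2/3)$. Let $A_j,B_j,A_j',B_j'$ be the counts in $(c_j,v_j)$, $(0,v_j)$, $(m,v_j')$, $(c_j,v_j')$. These $m$ tables satisfy the assumptions of Lemma A.2 with $\varepsilon=\varepsilon_0$.

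The margins fix the counts at $o_j$ and $o_j'$. The tables with the observed margins are therefore exactly those with nonnegative entries

$$A_j-\delta_j,\quad B_j+\delta_j,\quad A_j'-\delta_j,\quad B_j'+\delta_j,\quad H_j+\Xi,\qquad\text{where }\Xi=\sum_j\delta_j,$$

and $N-H_j-\Xi$. Every feasible $\Xi$ is $O_P(m)$, so the constraints $0\le H_j+\Xi\le N$ are inactive with probability tending to one. Differentiating (2.3) with respect to $\delta_j$ shows that the fitted table has $\delta_j=\delta_j(\omega)$, where

$$\log\omega=2\theta+\sum_{j=1}^m\Big[\operatorname{logit}\frac{H_j+\Xi}N-\theta\Big]=\log4+O_P\Big(\frac m{\sqrt N}+\frac{m^2}N+\frac m{\sqrt n}\Big).$$

This also holds when the margins allow only $\delta_j=0$. The error term tends to zero, so $\Xi/m\xrightarrow{P}g=g(\varepsilon_0)$. The contribution to the score is $(2-m)\Xi$. Altogether,

$$n^{-1/2}U(\theta^\circ+h/\sqrt n)=\sigma\zeta_n-gc^2/25-\sigma^2h+o_P(1).\tag{A.9}$$

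*Finite $M$.* Fix $n$ and let $M\to\infty$. The distribution of the sample converges in total variation to the one just used. For each of the finitely many tables on admissible cells, $\Lambda$ decreases to its restricted version. These functions are convex and differentiable, so their derivatives converge uniformly on compact sets. Hence (A.9) remains true if $M=M_n'$ grows fast enough.

Lemma 1 gives $|s|\le33(K+1)=o(\sqrt n)$. Both parts of Lemma A.1 now apply and yield the theorem with $b=g/(25\sigma)$. □

**A.4. Proof of the results in Section 5.**

PROOF OF THEOREM 4. Let $\mu,\nu$ be the marginal distributions of $X,Y$ and $\mu_n,\nu_n$ their empirical versions. We write $\mu g$ for $\int g\,d\mu$. Put

$$\rho_z=P\{Z=z\},\qquad r_z(x)=P\{Z=z\mid x\},\qquad r_z'(y)=P\{Z=z\mid y\}.$$

The density of $P$ with respect to $\mu\times\nu$ is $w=\sum_zr_zr_z'/\rho_z$, and it lies in $[e^{-\Delta},e^\Delta]$. By Lemma 1, $s_P=t-\alpha-\beta$ with $|\alpha|,|\beta|\le16m$.

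The fitted table divided by $n$ is a distribution $\hat P=u(x)v(y)w(x,y)\,\mu_n\times\nu_n$ with marginals $\mu_n,\nu_n$. Hence $U(\theta^\circ)=\sum_is_P(X_i,Y_i)-n\hat Ps_P$, and we must bound $\hat Ps_P$.

Extend $\hat P$ to $(X,Z,Y)$ by the true conditional distribution of $Z$ given $(X,Y)$. Define $e^{\gamma_z}=\nu_n(vr_z')/\rho_z$ and $e^{\gamma_z'}=\mu_n(ur_z)/\rho_z$. The fitted counterparts of $r,r',\rho$ are then

$$\hat r_z=ur_ze^{\gamma_z},\qquad\hat r_z'=vr_z'e^{\gamma_z'},\qquad\hat\rho_z=\rho_ze^{\gamma_z+\gamma_z'}=\mu_n\hat r_z=\nu_n\hat r_z'.$$

The bound on the odds ratios gives $|\gamma_z-\gamma_{\tilde z}|\le\Delta$, and likewise for $\gamma'$. So all logarithms of ratios of fitted to true class probabilities are at most $2\Delta$ in absolute value.

For probability vectors $r$ and $\hat r=re^\lambda$, write $D(r,\hat r)=\sum r(e^\lambda-1-\lambda)$ for the Kullback–Leibler divergence. If $|\lambda|\le2\Delta$ and $\sum r\phi=0$, then

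$$\Big|\sum\hat r\phi-\sum r\phi\lambda\Big|\le\|\phi\|_\infty D(r,\hat r),\qquad\sum r\lambda^2\le4\Delta D(r,\hat r).\tag{A.10}$$

The second bound uses $e^\lambda-1-\lambda\ge\lambda^2/(2+|\lambda|)$. Let $D_X=\mu_nD(r,\hat r)$, $D_Y=\nu_nD(r',\hat r')$ and $D_Z=D(\rho,\hat\rho)$, and let $D_+$ be their sum.

*Step 1: $D_+=O_P(\epsilon)$, where $\epsilon=\Delta m/n$.* Let $\bar r=\mu_nr$ and $\bar r'=\nu_nr'$, and let $\bar\rho$ be the empirical distribution of the unobserved $Z_i$. Each of these three vectors has expected chi-square distance at most $m/n$ from $\rho$. By Jensen's inequality,

$$\hat P\log(uv)\ge-\log(\mu_n\times\nu_n)w\ge-\sum_z\frac{(\bar r_z-\rho_z)(\bar r_z'-\rho_z)}{\rho_z}=O_P(m/n).$$

Direct substitution gives

$$D_X+D_Y-D_Z=-\hat P\log(uv)+\gamma^T(\bar\rho-\bar r)+\gamma'^T(\bar\rho-\bar r')+(\gamma+\gamma')^T(\rho-\bar\rho).$$

Let $\Sigma(x)=\operatorname{diag}r(x)-r(x)r(x)^T$, $V=\mu\Sigma$ and $V_n=\mu_n\Sigma$. Given the $X_i$, the vector $\bar\rho-\bar r$ has mean zero and covariance $V_n/n$. Cauchy–Schwarz therefore gives $|\gamma^T(\bar\rho-\bar r)|^2\le O_P(m/n)\,\gamma^TV_n\gamma$, simultaneously for all $\gamma$. Moreover $\gamma^TV_n\gamma\le4\Delta D_X$ by (A.10). The other two linear terms are treated in the same way, so

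$$D_X+D_Y-D_Z\le O_P\big(\epsilon+\sqrt{\epsilon D_+}\big).\tag{A.11}$$

Convexity of $D$ and $D(\bar r,\rho)\ge0$ imply

$$D_X\ge D(\bar r,\hat\rho)\ge-(\gamma+\gamma')^T\bar r=D_Z-(\gamma+\gamma')^T(\bar r-\rho).$$

Thus $D_Z-D_X\le O_P(\sqrt{\epsilon D_+})$, and the same holds for $D_Z-D_Y$. Adding twice each of these two bounds to three times (A.11) gives $D_+\le O_P(\epsilon+\sqrt{\epsilon D_+})$, which proves the claim.

*Step 2: Expansion of $\hat Ps_P$.* Let $\phi(x,z)$, $\phi'(y,z)$ and $\kappa(z)$ be the true conditional expectations of $f-\alpha-\beta$ given the indicated variables. They are $O(m)$, and conditional independence gives $f-\alpha-\beta=\phi+\phi'-\kappa$. Since $s_P$ is a residual,

$$\sum_zr_z\phi=\sum_zr_z'\phi'=\sum_z\rho_z\kappa=0.$$

Also $\mu(r_z\phi)=\nu(r_z'\phi')=\rho_z\kappa(z)$. Applying (A.10) to the three terms of $\hat Ps_P=\hat P(\phi+\phi'-\kappa)$ therefore yields

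$$\hat Ps_P=\gamma^T(\mu_n-\mu)(r\phi)+\gamma'^T(\nu_n-\nu)(r'\phi')+O(mD_+),\tag{A.12}$$

where $r\phi$ is the vector with components $r_z(x)\phi(x,z)$.

We have $(r\phi)(r\phi)^T\le O(m^2)\Sigma$. So the square of the first term in (A.12) is at most $O_P(m^3/n)\,\gamma^TV\gamma$.

To compare $V$ with $V_n$ we use the matrix Chernoff bound [20]. The average of $n$ independent positive semidefinite $m\times m$ matrices, with mean $\mathbb I$ and norm at most $B$, is at least $\mathbb I/2$ except with probability $me^{-n/(8B)}$. Apply this to $\Sigma(X_i)+\eta\mathbb I$, standardized by its mean, with $\eta=32n^{-1}\log n$ and $B=2/\eta$. With probability tending to one, $V\le2V_n+\eta\mathbb I$. Both $V$ and $V_n$ annihilate constant vectors, so

$$\gamma^TV\gamma\le8\Delta D_X+\eta m\Delta^2=O_P(n^{-1}m\Delta^2\log n).$$

The second term in (A.12) is symmetric to the first. Hence $n\hat Ps_P=O_P(m^2\Delta\sqrt{\log n})$. □

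PROOF OF THEOREM 5(a). Let $R=n^{1/q}$, and let $P_R$ be $P$ conditioned on $\|X\|,\|Y\|\le R$. It has the same odds ratios as $P$. Since $nP\{\max(\|X\|,\|Y\|)>R\}\to0$, we may assume that the sample comes from $P_R$. We call an error *negligible* if it is uniformly $O(n^{-C})$ for every $C$.

*Latent classes.* We discretize the Gaussian (Hubbard–Stratonovich) representation of $e^{x^T\theta y}$. Let $\theta$ range over a bounded neighborhood of $\theta^\circ$, and choose $C$ with $\|\theta^Tx+y\|\le(C-1)R$. Let $z$ range over the points of $\eta\mathbb Z^d$ with norm at most $CR$, where $\eta=1/\log n$. There are $m=O(R^d\log^dn)$ such points. For the standard normal density $\varphi$, Poisson summation and the normal tail bound give, up to negligible errors,

$$\eta^d\sum_z\varphi(z-\theta^Tx-y)=1,\qquad\eta^d\sum_z(z-\theta^Tx)\,\varphi(z-\theta^Tx-y)=y.\tag{A.13}$$

For each $z$, the function $e^{x^T\theta y}\varphi(z-\theta^Tx-y)$ is a product of a function of $x$ and a function of $y$. So Lemma 1 applies, with this $m$, both to $P_R$ and to the fitted tables. The corresponding residuals of $t=(x_jy_k)_{j,k}$ are $O(mR^2)=o(\sqrt n)$.

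*The information.* Let $s_R$ be the residual of $t$ under $P_R$. The quadratic form

$$h\mapsto\min_{\alpha,\beta}E[(h^Tt-\alpha-\beta)^2;\ \|X\|,\|Y\|\le R]$$

increases with $R$ and is bounded by $E(h^Tt)^2$. It is positive definite for large $R$, because a nonzero bilinear form cannot be additive unless $X$ or $Y$ lies on a hyperplane. Hence $\operatorname{Cov}(s_R)$ tends to a positive definite matrix $I$. By Lindeberg's theorem, $n^{-1/2}\sum_is_R(X_i,Y_i)\xrightarrow{\mathcal L}N(0,I)$.

*The score.* Fix $h$, put $\theta=\theta^\circ+h/\sqrt n$, and define

$$P'(dx,z,dy)\propto\exp(h^Ts_R/\sqrt n)\,\varphi(z-\theta^Tx-y)\,P_R(dx,dy).$$

Under $P'$, the variables $X$ and $Y$ are independent given $Z$, with $\Delta=O(R^2)$. The density of $(X,Y)$ with respect to $P_R$ tends to one uniformly, and $E's_R=(I+o(1))h/\sqrt n$. The log-likelihood ratio of the sample is $n^{-1/2}h^T\sum_is_R-h^TIh/2+o(1)$, so the two sampling distributions are mutually contiguous.

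By (A.13), the log-odds ratios of $(X,Y)$ under $P'$ differ negligibly from those of $\psi_\theta$. Likewise $t_{jk}'=E'[X_j(Z-\theta^TX)_k\mid X,Y]$ differs negligibly from $t_{jk}$. These differences have a negligible effect on the score. Indeed, by the argument for (2.4), adding $f$ to $\psi$ changes each component of $\langle p,t\rangle$ by at most $n\|t\|_\infty\|f\|_\infty$.

Let $s'$ be the residual of $t'$ under $P'$. Theorem 4, applied to each component after rescaling, gives under $P'$

$$U(\theta)=\sum_is'(X_i,Y_i)+O_P\big(m^2R^4\sqrt{\log n}\big).$$

The remainder is $o_P(\sqrt n)$ because $(2d+4)/q<1/2$.

The components of $s'$ and $s_R$ solve nearly identical least squares problems, so their squared norms in $L^2(P')$ differ by $o(1)$. The function $s_R+t'-t-s'$ is additive, hence orthogonal to $s'$. Thus $E'\|s_R-s'\|^2\to0$. Since $E's'=0$, Chebyshev's inequality yields

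$$U(\theta^\circ+h/\sqrt n)=\sum_is_R(X_i,Y_i)-\sqrt n\,Ih+o_P(\sqrt n).$$

By contiguity this also holds under $P_R$. Lemma A.1 completes the proof. □

PROOF OF THEOREM 5(b). Choose $\frac12<\beta<d/(d+q)$. We construct a subset of $\mathbb Z^d$ with weights $\xi$, level by level. Level $0$ consists of the origin and the unit vectors, with $\xi=1$.

For $l\ge1$, choose $n_l$ so large that the lower levels lie in the ball of radius $(\log n_l)^{1/2}$. Level $l$ consists of $m_l=\lceil n_l^\beta\rceil$ *clusters* $\{c,c+e_1\}$, with $\xi^2=\varepsilon_0/n_l$. We place them at distance at least $\log n_l$ from each other and from the lower levels, inside a ball of radius $R_l=O(m_l^{1/d}\log n_l)$. Put

$$P(x,y)\propto\xi(x)\xi(y)\,2^{-\|x-y\|^2}.$$

This is log-bilinear with $\theta^\circ=(\log4)\mathbb I$. Since $2\xi(x)\xi(y)\le\xi(x)^2+\xi(y)^2$, the total mass and the $q$th moments are bounded by a multiple of $1+\sum_lm_lR_l^q/n_l$. This is finite by the choice of $\beta$.

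Let $n=n_l$ and $l\to\infty$. Call the union of the lower levels the *core*. The core and the clusters of level $l$ are the *blocks*. Because of the spacing and the rapid growth of $n_l$, with probability tending to one each observed pair has both coordinates in a single block.

*The blocks may be fitted separately.* Let $\|\theta-\theta^\circ\|\le2n^{-1/2}\log n$, and let $\theta_s,\theta_a$ be the symmetric and antisymmetric parts of $\theta$. Up to additive terms,

$$\psi_\theta(x,y)=-\tfrac12(x-y)^T\theta_s(x-y)+x^T\theta_a(y-x).$$

Here $\|\theta_a\|R_l\to0$ if $d\ge2$, and $\theta_a=0$ if $d=1$. So this version of $\psi_\theta$ is $O(\log n)$ within blocks, and at most $-c\log^2n$ between blocks for some $c>0$.

With one row and one column for each observation, the dual form of (2.3) is, up to a constant,

$$\Lambda(\theta)=\min_{f,g}\Big\{\sum_if_i+\sum_jg_j+\sum_{i,j}\exp[\psi_\theta(X_i,Y_j)-f_i-g_j]\Big\}.$$

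Let $\Lambda_0$ be the same minimum without the terms between blocks. Its stationarity equations show that the minimizing $f_i,g_j$ can be chosen to be $O(\log n)$. Inserting them gives $0\le\Lambda-\Lambda_0\le\exp(-c'\log^2n)$.

The function $\Lambda$ is convex and the second derivatives of $\Lambda_0$ are $O(n^5)$. Difference quotients with step $n^{-6}$ then show that the two gradients differ by $o(1)$, uniformly on the ball $\mathcal B=\{\|\theta-\theta^\circ\|\le n^{-1/2}\log n\}$.

*The score for $\theta_{11}$.* The core has $O(\log^{d/2}n)$ points, and $\|t\|\le\log n$ on it. By Theorem 1, its score at $\theta^\circ$ has conditional mean $O(\log^{d+1}n)$ given its margins. The expected conditional variance is at most the unconditional variance of the sum of $t_{11}$ over the core, which is at most $n\log^2n$. The information of the core is also $O(n\log^2n)$. So the core contributes $O_P(\sqrt n\log^3n)$ uniformly on $\mathcal B$.

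Each cluster of level $l$ is a $2\times2$ table and contributes $\delta(e^{\theta_{11}})$. These tables satisfy the assumptions of Lemma A.2 with $\varepsilon=\varepsilon_0/(2C_0)$, where $C_0\ge1$ is the normalizing constant of $P$. Hence, uniformly on $\mathcal B$,

$$\partial\ell/\partial\theta_{11}=[g(\varepsilon)+o_P(1)]\,n^\beta.$$

With probability tending to one this is positive throughout $\mathcal B$, so $\ell$ has no maximizer there. □
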